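# Diversity of Database Repairs: Three Dichotomies for Functional Dependencies

Claude

*Autonomous unpublished manuscript*

**Abstract.** The subset repairs of a table that violates functional dependencies are the naive extensions of an argumentation framework. Fichte, Hecher, Mahmood and Wang measure the diversity of two extensions by their symmetric difference. They prove hardness results for arbitrary frameworks and suggest applying the measure to inconsistent databases. A fixed schema generates only a small fraction of all frameworks, so one may hope for efficient algorithms there.

We classify four of their problems for every fixed one-relation schema with functional dependencies. The problems ask whether two given tuples lie in repairs at distance exactly $k$, at least $k$, or at most $k$, and whether any two repairs are at distance at least $k$. Each is polynomial on an explicit class of schemas and NP-complete on every other schema. Three different classes arise. The main algorithmic ingredient computes the largest weighted symmetric difference of two inclusion-maximal matchings of a bipartite graph, in polynomial time for positive unary weights.

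## 1 Introduction

An argumentation framework (AF) records which arguments attack each other, and its extensions are the positions that can be held in view of these attacks [5]. Fichte, Hecher, Mahmood and Wang [8] call two extensions *$k$-diverse* if they differ in exactly $k$ arguments. They show that the basic questions about this measure are NP-complete even under naive semantics, where acceptance is easy. In their conclusion they suggest using diversity for inconsistent databases.

For functional dependencies (FDs) the translation is direct. Tuples become arguments, two tuples that violate a dependency attack each other, and repairs become extensions [19].

**Example 1.** A table assigns doctors to wards, subject to Doctor → Ward and Ward → Doctor. It contains
$$t_1=(\text{Ann},1),\quad t_2=(\text{Ann},2),\quad t_3=(\text{Bob},2),\quad t_4=(\text{Cem},3).$$
The conflicts are $t_1t_2$ and $t_2t_3$. The repairs $\{t_1,t_3,t_4\}$ and $\{t_2,t_4\}$ are 3-diverse. Thus trusting $t_2$ in place of $t_1$ changes three rows of the repaired table. ◁

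The lower bounds of [8] do not carry over automatically. A fixed schema generates only $2^{O(n\log n)}$ frameworks on $n$ tuples, because the attacks are determined by one partition of the tuples per attribute. We ask how far this restriction lowers the complexity of diversity.

**Contributions.**

1. We prove NP-completeness of four diversity problems for every fixed FD schema outside an explicit class (Table 1). On the hard side, maximum diversity is also NP-hard to approximate within some constant factor.
2. We give polynomial algorithms for all remaining schemas. Unless P = NP, the lower bounds therefore extend to no further schema.
3. For the largest tractable class, we optimize over 2-matchings in which single-edge components pay a penalty. The algorithm is polynomial for unary weights and penalties, and works on arbitrary loopless multigraphs.

| Schema class | Example | $k$-Div-Arg, $^{\ge}k$-Div-Arg | $^{\le}k$-Div-Arg | $^{\ge}k$-Div-Ext |
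|---|---|---|---|---|
| chain | AB with A→B | P | P | P |
| two-key | AB with A→B, B→A | NP-c | P | P |
| other reducible | ABC with A→B, B→A | NP-c | NP-c | P |
| irreducible | ABC with A→B, B→C | NP-c | NP-c | NP-c |
| | | Thm. 6 | Thm. 7 | Thms. 8, 11 |

*Table 1: Complexity for each fixed schema. The classes are given in Definition 2. On arbitrary AFs, all four problems are NP-complete under naive semantics [8].*

The second and third examples have the same dependencies. Adding an unconstrained column to Example 1 is thus enough to turn a polynomial problem into an NP-complete one.

Statements marked (⋆) are proved in the appendix.

**Related Work.** Livshits and Kimelfeld [17] show that counting repairs is tractable precisely for chain schemas. Livshits, Kimelfeld and Roy [18] show that finding a largest repair is tractable precisely for the schemas that we call reducible. Both results rest on the usual complexity assumptions. We take from these papers the two classes, the recursive decomposition of a table, and the method of transferring hardness by tuple-wise encodings. Section 3 adapts their constructions and proves what we need. Neither dichotomy concerns distances between repairs. Two keys also form a tractable case for checking preferred repairs [7]. Diversity of query answers is studied in [20].

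Fomin et al. [9] find two most distant *maximum* matchings of a bipartite graph by a reduction to weighted 2-factors. Hanaka et al. [12] treat bipartite matchings of prescribed size. Repairs correspond to inclusion-*maximal* matchings, whose symmetric difference cannot have a single edge as a component. This is the constraint our algorithm has to handle. Covering as many vertices as possible by paths with at least two edges is known to be polynomial [13], but we need edge weights. Our approach was guided by Kobayashi's work on triangle-free 2-matchings, which establishes an exchange property [14] and solves the weighted problem for edge-disjoint forbidden triangles [15].

Two adjacent vertices that lie in maximal independent sets at distance two form a *relating edge*. Recognizing such edges is NP-complete in general graphs [3, 16], and two cases of Theorem 7 follow that pattern. The easy case of that theorem uses a local matching test in the spirit of Tankus and Tarsi [21].

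## 2 Preliminaries

**Tables and Frameworks.** A *schema* consists of a finite set $U$ of attributes and a set of FDs $X\to Y$ with $X,Y\subseteq U$. The left side may be empty. A set $W\subseteq U$ is *closed* if $X\subseteq W$ implies $Y\subseteq W$ for every FD $X\to Y$. Its least closed superset is its *closure* $\operatorname{cl}(W)$.

A *table* $I$ is a finite non-empty set of tuples over $U$. The *agreement set* of two tuples consists of the attributes on which they are equal. The tuples *conflict*, that is, jointly violate an FD, exactly when this set is not closed. A *repair* is a maximal independent set of the conflict graph.

Reading conflicts as mutual attacks gives an AF whose naive, stable and preferred extensions are the repairs [19, Theorem 3]. Since stable extensions exist, they also coincide with the semi-stable and stage extensions. Our results hold for all five semantics.

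**Diversity Problems.** Let $d(S,T)=|S\triangle T|$. The schema is fixed, and the input contains a table $I$ and an integer $k\ge0$. We use the problem names of [8].

- $k$-Div-Arg: given also $a,b\in I$, are there repairs $S\ni a$ and $T\ni b$ with $d(S,T)=k$?
- $^{\ge}k$-Div-Arg and $^{\le}k$-Div-Arg: the same with $d(S,T)\ge k$ and $d(S,T)\le k$, respectively.
- $^{\ge}k$-Div-Ext: are there repairs $S,T$ with $d(S,T)\ge k$?

We allow $S=T$. The *maximum diversity* of $I$ is the largest distance between two of its repairs. All four problems are in NP, because repairs can be recognized in polynomial time.

**Graph Problems.** Two distinct edges are *adjacent* if they share an end, and $V(M)$ denotes the set of ends of an edge set $M$. "Maximal" always refers to inclusion. A maximum-weight matching among those covering a prescribed vertex set can be found, or shown not to exist, in polynomial time [6].

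We reduce from the following NP-complete problems.

- SAT, and its restriction to *monotone* formulas, in which each clause has only positive or only negative literals [11].
- Given a digraph with distinct vertices $s_1,t_1,s_2,t_2$, decide whether there are vertex-disjoint paths from $s_1$ to $t_1$ and from $s_2$ to $t_2$ [10].
- Decide whether a bipartite graph has a maximal matching with at most $\ell$ edges [24].
- Max-Cut on cubic graphs [23]. Its optimum is also NP-hard to approximate within some constant factor greater than one [1, 2].

## 3 Frameworks of a Fixed Schema

For $Z\subseteq U$, let $\mathcal M(Z)$ be the family of minimal non-closed sets that contain $Z$. By minimality,
$$X\in\mathcal M(Z)\ \text{ and }\ Z\subseteq W\subsetneq X\quad\Longrightarrow\quad W\text{ is closed}.\tag{1}$$

**Definition 2.** Put $Z_0=\emptyset$. If $\mathcal M(Z_i)$ has one member, or has exactly two members and these have the same closure, let $Z_{i+1}$ be that closure. Otherwise stop. The sets grow strictly, so the sequence ends with some $Z_r$. The schema is

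- *reducible* if $\mathcal M(Z_r)=\emptyset$, and *irreducible* otherwise;
- a *chain* schema if $|\mathcal M(Z_i)|\le1$ for all $i\le r$;
- a *two-key* schema if $\mathcal M(\emptyset)$ has exactly two members, both with closure $U$.

Chain schemas and two-key schemas are reducible. The first two notions restate the classes of [18] and [17] in terms of closed sets. Our proofs use only Definition 2.

The lower bounds use five kinds of graphs.

- The *line graph* of a simple bipartite graph $B$. Its maximal independent sets are the maximal matchings of $B$.
- A *cone*: such a line graph with one further vertex adjacent to all others.
- A *weighted line graph*: each vertex $e$ of such a line graph is replaced by $w_e\ge1$ pairwise non-adjacent copies, with $w_e$ given in unary. Maximal independent sets again correspond to maximal matchings, and the distance becomes $w(M\triangle M')$.
- The *formula graph* of a monotone formula. Its vertices are the occurrences of literals. Two are adjacent if they lie in the same clause or are complementary.
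- A *rook graph*: a finite set of triples, two of which are adjacent if they differ in exactly one coordinate.

A schema *realizes* one of these families if a table with any given member as its conflict graph can be computed in polynomial time from the description above.

**Lemma 3.**

1. Every non-chain schema realizes line graphs.
2. Every non-chain schema with $|\mathcal M(\emptyset)|=1$ realizes cones.
3. If some $\mathcal M(Z)$ has two members with the same closure $K\ne U$, the schema realizes weighted line graphs.
4. If some $\mathcal M(Z)$ has two members with different closures, the schema realizes formula graphs.
5. If some $\mathcal M(Z)$ has at least three members, the schema realizes rook graphs.

*Proof.* Given sets $W_1,\dots,W_m\subsetneq U$, encode a vector $x=(x_1,\dots,x_m)$ by the tuple whose value at attribute $A$ is the list $(x_i : A\notin W_i)$. The tuples of two distinct vectors $x,y$ then have agreement set
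$$\bigcap_{i\,:\,x_i\ne y_i}W_i .$$
In particular they are distinct. It remains to choose the sets and the vectors.

(1) Take distinct $X,Y\in\mathcal M(Z_i)$ for some $i$. Use the sets $(X,Y)$ and write each edge as the pair of its left and right end. Adjacent edges have agreement set $X$ or $Y$, which is not closed. Other pairs have agreement set $X\cap Y$, which is closed by (1).

(2) Let $\mathcal M(\emptyset)=\{X_0\}$. The index $i$ above is now positive, so $X_0\subseteq Z_i\subseteq X\cap Y$. Use $(X,Y,X_0)$. Give all edges third coordinate $0$, and add one vector with third coordinate $1$. Its agreement set with every other vector is $X_0$.

(3) Let $X,Y$ be the two members. Use $(X,Y,K)$, with the third coordinate numbering the copies of an edge. Two copies of one edge have the closed agreement set $K$. For copies of different edges the agreement set is as in part 1, since $X,Y\subseteq K$.

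(4) The two members can be named $X,Y$ so that $Y\not\subseteq K:=\operatorname{cl}(X)$. Use $(Y,X,K)$ and the vectors (variable, sign, clause). Two occurrences in one clause have the same sign, so their agreement set is $Y$. Occurrences of one variable in different clauses have agreement set $K$ if their signs are equal and $X$ otherwise. All remaining agreement sets lie between $Z$ and $Y\cap K\subsetneq Y$, so they are closed.

(5) Use three distinct members of $\mathcal M(Z)$. None is closed, while the intersection of any two or three is closed by (1). ∎

The algorithms use the following decomposition. Let $i<r$ and $\mathcal M(Z_i)=\{X,Y\}$, where possibly $X=Y$. Let $J$ be a table whose tuples all agree on $Z_i$. Its *cells* are the classes of tuples that agree on $Z_{i+1}$. The bipartite multigraph $B_J$ has the $X$-values on the left and the $Y$-values on the right. Each cell is an edge between its two values.

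**Lemma 4.** Tuples from different cells conflict if and only if the cells are adjacent in $B_J$. Hence the repairs of $J$ are obtained by choosing a maximal matching of $B_J$ and a repair of each cell in it.

*Proof.* The agreement set of two such tuples contains $Z_i$ but not $Z_{i+1}$. If it contains $X$ or $Y$, it is not closed, because $\operatorname{cl}(X)=\operatorname{cl}(Y)=Z_{i+1}$. Otherwise it contains no member of $\mathcal M(Z_i)$ and is closed. ∎

For a reducible schema this recursion ends in tables without conflicts, since every superset of $Z_r$ is closed.

## 4 Complexity of Diversity over Repairs

We begin with the schemas for which all diversity levels can be computed.

**Lemma 5.** For a chain schema, all four problems are in P.

*Proof.* When $X=Y$, the multigraph $B_J$ consists of disjoint bundles of parallel edges. By Lemma 4, the conflict graph is therefore built from single vertices by disjoint unions and complete joins. For each graph in this construction we compute the set of vectors
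$$\bigl(|S|,\ |S\cap\{a\}|,\ |T|,\ |T\cap\{b\}|,\ d(S,T)\bigr)$$
over all pairs $S,T$ of maximal independent sets. There are $O(|I|^3)$ possible vectors.

For a disjoint union, add one vector from each part. In a join, each of $S,T$ is a maximal independent set of one part. Pairs from the same part are already known. For pairs from different parts, the first four entries can be read from the two sets of vectors, and $d(S,T)=|S|+|T|$. The final set answers all four questions, with $a,b$ chosen arbitrarily for $^{\ge}k$-Div-Ext. ∎

### 4.1 Exact and Above $k$ Diversity of Arguments

Two disjoint perfect matchings of a bipartite graph can be found in polynomial time if they exist [9]. The next proof shows that prescribing one edge of each makes the problem hard.

**Theorem 6.** The problems $k$-Div-Arg and $^{\ge}k$-Div-Arg are in P for chain schemas and NP-complete for every other schema.

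*Proof.* By Lemmas 5 and 3(1), it suffices to prove hardness for maximal matchings of simple bipartite graphs.

Take an instance of the two disjoint paths problem, without loops or parallel arcs. For $i=1,2$, delete all arcs entering $s_i$ or leaving $t_i$, and merge $s_i,t_i$ into a vertex $c_i$. Add a loop at every vertex other than $c_1,c_2$. Call the resulting digraph $D$, and let $n$ be its order. The two paths exist if and only if the vertices of $D$ can be partitioned into directed cycles with $c_1$ and $c_2$ on different cycles.

Construct $B$ with a path $v^1v^2v^3v^4$ for every vertex $v$ of $D$ and an edge $u^4v^1$ for every arc $(u,v)$. This graph is simple, and the parity of the superscript is a bipartition. Put
$$a=c_1^2c_1^3,\qquad b=c_2^2c_2^3,\qquad k=4n .$$
A matching has at most $2n$ edges. So two matchings have distance at least $k$ if and only if they have distance exactly $k$, which happens if and only if they are disjoint and perfect.

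The union of two disjoint perfect matchings contains every path $v^1v^2v^3v^4$, because $v^2$ and $v^3$ have degree two. Its other edges describe a partition of $D$ into cycles. Along each cycle of the union, the edges $v^2v^3$ recur every four steps, so they all belong to the same matching. If $a$ lies in one matching and $b$ in the other, then $c_1$ and $c_2$ are on different cycles.

Conversely, such a partition of $D$ gives disjoint even cycles that span $B$. Color each cycle alternately. Since $a$ and $b$ are on different cycles, they can be given different colors. ∎

### 4.2 Below $k$ Diversity of Arguments

Asking for similar repairs is tractable for exactly one further class.

**Theorem 7.** The problem $^{\le}k$-Div-Arg is in P for chain schemas and two-key schemas, and NP-complete for every other schema.

*Proof.* For tractability, only two-key schemas remain. Here $Z_1=U$, so cells are single tuples and the repairs are the maximal matchings of $B=B_I$. If $a$ and $b$ are not adjacent, one repair contains both and we accept. Assume they are adjacent.

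Take a maximal matching containing $a$. Insert $b$ and delete the at most two edges adjacent to it. At most two vertices become uncovered, so at most two further edges restore maximality. We can therefore accept whenever $k\ge5$.

For $k\le4$, try all edge-disjoint matchings $P\ni a$ and $P'\ni b$ with $|P|+|P'|\le k$. Let $W=V(P)\cup V(P')$. We need a matching $N$ of $B-W$ for which $N\cup P$ and $N\cup P'$ are maximal. Equivalently, $N$ must cover an end of every edge that avoids $V(P)$ or avoids $V(P')$.

If such an edge has both ends in $W$, discard $(P,P')$. If it has exactly one end outside $W$, that end must be covered. Edges with no end in $W$ are handled by extending $N$ to a maximal matching of $B-W$. The test thus asks for a matching that covers a prescribed vertex set, and it takes polynomial time.

For hardness, let the schema be neither chain nor two-key. Then $\mathcal M(\emptyset)\neq\emptyset$, and there are four cases.

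**Case 1: $\mathcal M(\emptyset)$ has one member.** The schema realizes cones, so we can use a universal argument as in [8]. Given a bipartite graph, add an isolated edge $a$, and let $b$ be the apex of the cone. The only repair containing $b$ is $\{b\}$. The repairs containing $a$ are the sets $M\cup\{a\}$, where $M$ is a maximal matching of the given graph. So distance at most $\ell+2$ is possible if and only if there is such an $M$ with at most $\ell$ edges.

**Case 2: $\mathcal M(\emptyset)$ has exactly two members, with equal closures.** The closure is not $U$, so the schema realizes weighted line graphs.

Take a CNF formula. Give every occurrence of a variable its own copy, and force the copies to be equal by a cycle of implications. Let $\mathcal C_1$ be the rewritten clauses and $\mathcal C_2$ the implications. Each literal occurs at most once in $\mathcal C_1$ and at most once in $\mathcal C_2$.

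The left side of $B$ consists of the variables, the clauses, and a vertex $z_0$. The right side consists of the literals and two vertices $z_1,z_2$. There are two kinds of edges.

- The *light* edges are $a=z_0z_2$, $b=z_0z_1$, and an edge from each clause to each of its literals.
- The *heavy* edges join each variable to its two literals and to $z_1$, and each clause of $\mathcal C_i$ to $z_i$.

Let $k$ be the number of light edges. Light edges have weight $1$ and heavy edges have weight $k+1$. The instance is positive if and only if there are maximal matchings $M_1\ni a$ and $M_2\ni b$ with the same heavy edges.

Suppose they exist. Since $M_2$ covers $z_1$ by $b$, neither matching has a heavy edge at $z_1$. Also $b\notin M_1$, so $M_1$ leaves $z_1$ uncovered. In the same way, $M_2$ leaves $z_2$ uncovered. By maximality, $M_1$ matches every variable to one of its literals. These edges are heavy, so they also belong to $M_2$. Declare those literals false. By maximality again, $M_i$ matches every clause of $\mathcal C_i$ to one of its literals. That literal is not matched to its variable, so it is true.

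Conversely, take a satisfying assignment. In both matchings, match each variable to its false literal. In $M_i$, match each clause of $\mathcal C_i$ to a true literal; no literal is needed twice. Add $a$ to $M_1$ and $b$ to $M_2$. Both matchings now cover an end of every heavy edge, so extending them to maximal matchings adds only light edges.

In the last two cases $a$ and $b$ are adjacent and $k=2$. The instance is then positive if and only if there is a set $N$, containing neither $a$ nor $b$, for which $N\cup\{a\}$ and $N\cup\{b\}$ are both repairs.

**Case 3: $\mathcal M(\emptyset)$ has exactly two members, with different closures.** The schema realizes formula graphs. Take a monotone formula and a new variable $x$. Add $x$ to every positive clause and $\bar x$ to every negative clause. Then add the unit clauses $(x)$ and $(\bar x)$, and call their occurrences $a$ and $b$.

A set $N$ as above contains no occurrence of $x$ or $\bar x$. The new occurrence in an old clause is not adjacent to one of $a,b$, so it has a neighbor in $N$. This neighbor lies in the same clause. Thus $N$ selects an original literal from every old clause, with no two complementary, and the formula is satisfiable. Conversely, one true literal from each old clause forms a suitable $N$.

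**Case 4: $\mathcal M(\emptyset)$ has at least three members.** The schema realizes rook graphs. By the proof of Theorem 6, the following is NP-hard: given a bipartite graph with sides of equal size and edges $e_0,e_1$, decide whether there are disjoint perfect matchings $M_0\ni e_0$ and $M_1\ni e_1$.

Name the vertices by positive integers. Let $E_i$ be the set of edges not adjacent to $e_i$, including $e_i$ itself. The perfect matchings inside $E_i$ are exactly those containing $e_i$. For $i\in\{0,1\}$, take the triples
$$(i,0,0),\qquad (i,u,0)\ \text{ for each left vertex }u,\qquad (i,u,v)\ \text{ for each }uv\in E_i\text{ with }u\text{ on the left}.$$
Put $a=(0,0,0)$ and $b=(1,0,0)$.

A set $N$ as above contains only triples of the third kind. Its independence says that the sets $M_i=\{uv:(i,u,v)\in N\}$ are disjoint matchings. The triple $(i,u,0)$ is not adjacent to $(1-i,0,0)$, so it has a neighbor in $N$, necessarily of the form $(i,u,v)$. Hence both matchings are perfect. Conversely, disjoint perfect matchings $M_i\subseteq E_i$ give an independent set $N$ that contains or is adjacent to exactly the triples other than $a$ and $b$. ∎

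### 4.3 Maximum Diversity: The Lower Bound

**Theorem 8.** For every irreducible schema, $^{\ge}k$-Div-Ext is NP-complete. There is an absolute constant $\varepsilon>0$ such that, for every irreducible schema, approximating the maximum diversity within a factor $1+\varepsilon$ is NP-hard. Both statements hold even if each tuple has at most three conflicts.

*Proof.* The family $\mathcal M(Z_r)$ has two members with different closures or has at least three members. By Lemma 3, the schema realizes formula graphs or rook graphs.

Let $G$ be a cubic graph with $n$ vertices, $m=3n/2$ edges, and maximum cut $c$. Replace every edge by a path with seven edges. The resulting graph $G'$ has $10n$ vertices and maximum degree three.

**Claim 9 (⋆).** The graph $G'$ is both a formula graph and a rook graph. Both descriptions can be computed in polynomial time.

The next claim adapts the known relation between deleting vertices and deleting edges to make a cubic graph bipartite [4].

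**Claim 10.** The largest distance between two maximal independent sets of $G'$ is $10n-(m-c)$.

*Proof of Claim.* Given $S,T$, color $S\setminus T$ red and $T\setminus S$ blue. So far no edge is monochromatic. Color the other vertices one at a time, each with the color that is less frequent among its colored neighbors. Each step creates at most one monochromatic edge, so there are at most $10n-d(S,T)$ in the end. At least $m-c$ edges of $G$ have equally colored ends. Each of their paths has odd length and so contains a monochromatic edge. Hence $d(S,T)\le10n-(m-c)$.

Conversely, take a maximum cut of $G$. Delete the third inner vertex from the path of each uncut edge. The remaining graph is bipartite and has no isolated vertex. Extend its two color classes to maximal independent sets $S,T$ of $G'$. Every undeleted vertex has a neighbor in the opposite class, so it lies in $S\triangle T$. ∎

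The maximum diversity is therefore $17n/2+c$, which gives NP-hardness. Since $c\ge m/2=3n/4$, this value is less than $13c$. A relative error $\varepsilon$ for the diversity thus gives a relative error at most $13\varepsilon$ for the cut. ∎

### 4.4 Maximum Diversity: The Algorithm

We now show that Theorem 8 covers all hard schemas.

**Theorem 11.** For every reducible schema, the maximum diversity can be computed in polynomial time. In particular, $^{\ge}k$-Div-Ext is in P.

Consider one step of the decomposition in Lemma 4. For a cell $e$, let $w_e\ge1$ be the size of its largest repair, and let $\delta_e\in[0,2w_e]$ be its maximum diversity. Repairs of different cells can be chosen independently. So the maximum diversity of $J$ equals
$$\max\bigl\{\,w(M\triangle M')+\delta(M\cap M')\ :\ M,M'\text{ maximal matchings of }B_J\,\bigr\}.\tag{2}$$

We first express (2) through a single edge set. Let $G=(V,E)$ be a loopless multigraph with integer weights $w_e\ge1$ and integer penalties $p_e\ge0$. A *2-matching* is a set $H\subseteq E$ with all degrees at most two. An edge $e\in E$, whether or not it belongs to $H$, is *lonely for $H$* if no edge of $H$ is adjacent to it. For $Q\subseteq E$ put
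$$\Phi_Q(H)=w(H)-\sum_{e\in Q\text{ lonely for }H}p_e,\qquad \operatorname{opt}(Q)=\max_H\Phi_Q(H).$$
A 2-matching attaining the maximum is *$Q$-optimal*. Enlarging $Q$ cannot increase $\operatorname{opt}(Q)$.

**Lemma 12 (⋆).** From $B_J$, $w$ and $\delta$ one can construct in polynomial time an instance $(G,w,p)$ for which $\operatorname{opt}(E)$ equals (2). Its weights and penalties are at most the largest original weight.

**Theorem 13.** For every loopless multigraph with integer weights $w_e\ge1$ and integer penalties $p_e\ge0$, the value $\operatorname{opt}(E)$ can be computed in time polynomial in $|V|+w(E)+p(E)$.

We shall compute $\operatorname{opt}(Q)$ directly when $Q$ is a matching, and then search for a matching $Q$ with $\operatorname{opt}(Q)=\operatorname{opt}(E)$. Two facts are used throughout.

- **(F1)** Adding an edge $e$ to a 2-matching creates no new lonely edge. If the result is a 2-matching, $\Phi_Q$ rises by at least $w_e$. Hence every $Q$-optimal 2-matching is maximal.
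- **(F2)** Let $H$ be maximal, so that every edge outside $H$ has an end of degree two. Then $e$ is lonely if and only if both its ends have degree one. In that case $e\in H$, and every edge adjacent to $e$ has an end of degree two that is not an end of $e$. Consequently $\Phi_Q(H-e)=\Phi_Q(H)-w_e$.

For a matching $Q$ we extend Tutte's gadget for degree constraints [22] to an auxiliary graph $G_Q$. We call its vertices *nodes* and its edges *links*.

- Each $v\in V$ has two nodes $v^1,v^2$, its *slots*.
- Each $e=uv\in E\setminus Q$ has two nodes $e_u,e_v$, joined by a link of weight $0$. The links $e_uu^1,e_uu^2,e_vv^1,e_vv^2$ have weight $w_e/2$.
- Each $q=uv\in Q$ has a link $u^2v^2$ of weight $w_q$ and a link $u^1v^1$ of weight $-p_q$. It also has a node $q^\circ$, joined to $u^1$ and $v^1$ by links of weight $0$.

A matching $N$ of $G_Q$ is *valid* if it covers all nodes $e_u,e_v$ and the first slots of all vertices of $V(Q)$. It represents the edge set
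$$H(N)=\{e=uv\in E\setminus Q: e_ue_v\notin N\}\ \cup\ \{q=uv\in Q: u^2v^2\in N\}.$$

**Lemma 14 (⋆).** Let $Q$ be a matching.

1. If $N$ is valid, then $H(N)$ is a 2-matching and $\Phi_Q(H(N))$ is at least the weight of $N$. The degree of $v$ in $H(N)$ is at most the number of its covered slots, with equality if $v\notin V(Q)$.
2. Every 2-matching $H$ is represented by a valid matching of weight $\Phi_Q(H)$ that leaves $v^2$ uncovered whenever $\deg_H(v)=0$.

In particular, $\operatorname{opt}(Q)$ can be computed in polynomial time.

The following exchange lemma explains why two adjacent edges never need to be penalized together.

**Lemma 15.** Let $Q$ be a matching, and let $e=uv$ and $f=uz$ be distinct edges with $u,z\notin V(Q)$. Let $H,H'$ be maximal 2-matchings such that $e$ is lonely for $H$ and $f$ is lonely for $H'$. Then there are 2-matchings $H_1,H_2$, for neither of which $f$ is lonely, with
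$$\Phi_Q(H_1)+\Phi_Q(H_2)\ \ge\ \Phi_Q(H)+\Phi_Q(H').\tag{3}$$
Moreover, either (3) is strict, or $\deg_{H_2}(u)=0$, $\deg_{H_2}(z)=2$, and every other vertex outside $V(Q)$ has the same degree in $H_2$ as in $H'$.

*Proof.* By (F2), $z\ne v$ and $\deg_H(z)=2$. Put $R=H-e$ and $R'=H'-f$. Then
$$\deg_R(u)=\deg_{R'}(u)=\deg_R(v)=\deg_{R'}(z)=0,\qquad \deg_R(z)=2 .$$
Represent $R$ and $R'$ by matchings $N$ and $N'$ as in Lemma 14(2). Both slots of $z$ are covered by $N$, and neither is covered by $N'$. So $z^1$ is an end of a path component $P$ of $N\triangle N'$.

Let $N_1=N\triangle P$ and $N_2=N'\triangle P$. Coverage changes only at the two ends of $P$. Each end is uncovered in one of the valid matchings $N,N'$, so validity does not require it to be covered. Thus $N_1$ and $N_2$ are valid, and their total weight equals that of $N$ and $N'$. For $R_i=H(N_i)$, Lemma 14 and (F2) give
$$\Phi_Q(R_1)+\Phi_Q(R_2)\ \ge\ \Phi_Q(H)+\Phi_Q(H')-w_e-w_f .\tag{4}$$
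Membership of an edge in $H(N)$ is decided by a single link. Each edge therefore occurs as often in $R_1,R_2$ together as in $R,R'$ together. In particular, $u$ has degree zero in both $R_1$ and $R_2$, and $\deg_{R_1}(v)+\deg_{R_2}(v)\le2$.

**Case 1: the other end of $P$ is $z^2$.** Then $z$ has degree zero in $R_1$ and degree two in $R_2$. The slot $v^2$ is uncovered in $N$ and hence in $N_1$, so $\deg_{R_1}(v)\le1$. Put $H_1=R_1+e+f$ and $H_2=R_2$. These are 2-matchings, each contains an edge adjacent to $f$, and (3) follows from (4) and (F1). The covered slots of $N_2$ and $N'$ differ only at $z$, which gives the statement on degrees.

**Case 2: the other end of $P$ is not $z^2$.** Then $z$ has degree one in both $R_1$ and $R_2$. Add $f$ to both. It is not lonely in either, because of the other edge at $z$. Also add $e$ to one of the two sets in which $v$ has degree at most one. By (F1), the left side of (4) rises by at least $w_e+2w_f$, so (3) is strict. ∎

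Call a matching $Q$ *irredundant* if $\operatorname{opt}(Q-f)>\operatorname{opt}(Q)$ for every $f\in Q$. An edge outside $Q$ is *critical* if it is lonely for some $Q$-optimal 2-matching. Let $Q^+$ consist of $Q$ and all critical edges that are adjacent to no other critical edge.

**Lemma 16.** Let $Q$ be an irredundant matching.

1. No critical edge has an end in $V(Q)$. Hence $Q^+$ is a matching.
2. If $\operatorname{opt}(Q^+)=\operatorname{opt}(Q)$, then $\operatorname{opt}(E)=\operatorname{opt}(Q)$.

*Proof.* (1) Suppose $e=uv\notin Q$ is lonely for a $Q$-optimal $H$, and $f=uz\in Q$. Let $H'$ be $(Q-f)$-optimal. Since $\Phi_{Q-f}(H')>\operatorname{opt}(Q)\ge\Phi_Q(H')$, the edge $f$ is lonely for $H'$. Apply Lemma 15 to the matching $Q-f$. As $f$ is lonely for neither $H_1$ nor $H_2$,
$$\Phi_Q(H_1)+\Phi_Q(H_2)=\Phi_{Q-f}(H_1)+\Phi_{Q-f}(H_2)\ge\Phi_{Q-f}(H)+\Phi_{Q-f}(H')>2\operatorname{opt}(Q).$$
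This is impossible.

(2) Choose a $Q^+$-optimal $H'$ with as few vertices of degree one outside $V(Q)$ as possible. It is also $Q$-optimal, because $\Phi_Q(H')\ge\Phi_{Q^+}(H')=\operatorname{opt}(Q)$.

Suppose some $f\notin Q^+$ is lonely for $H'$. Then $f$ is critical, and since $f\notin Q^+$ it is adjacent to another critical edge $e$. Write $f=uz$ and $e=uv$, and let $e$ be lonely for the $Q$-optimal 2-matching $H$. By part 1, Lemma 15 applies. The right side of (3) is $2\operatorname{opt}(Q)$. So equality holds, and $H_2$ is $Q$-optimal and therefore maximal.

Outside $V(Q)$, the vertices of degree one in $H_2$ are those of $H'$ with $u$ and $z$ removed. The edges of $Q^+\setminus Q$ avoid $V(Q)$. By (F2), any of them that is lonely for $H_2$ is therefore lonely for $H'$. It follows that $\Phi_{Q^+}(H_2)\ge\Phi_{Q^+}(H')$, which contradicts the choice of $H'$.

All edges that are lonely for $H'$ thus belong to $Q^+$. Hence
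$$\operatorname{opt}(E)\ge\Phi_E(H')=\Phi_{Q^+}(H')=\operatorname{opt}(Q)\ge\operatorname{opt}(E).\qquad∎$$

*Proof of Theorem 13.* Start with $Q=\emptyset$ and repeat the following steps.

1. While some $f\in Q$ satisfies $\operatorname{opt}(Q-f)=\operatorname{opt}(Q)$, remove it from $Q$.
2. Compute the critical edges and $Q^+$.
3. If $\operatorname{opt}(Q^+)=\operatorname{opt}(Q)$, return this value. Otherwise replace $Q$ by $Q^+$.

By Lemma 16, $Q$ is always a matching and the returned value is correct.

In step 2 we only need to test edges $e=uv$ that avoid $V(Q)$. Such an edge is critical exactly when it is a component of some $Q$-optimal 2-matching. This holds if and only if $w_e$ plus the value of $\operatorname{opt}(Q)$ in $G-\{u,v\}$ equals the value of $\operatorname{opt}(Q)$ in $G$. By Lemma 14, a round therefore takes polynomial time.

Every round except the last lowers the integer $\operatorname{opt}(Q)$, which lies between $-p(E)$ and $w(E)$. So there are at most $w(E)+p(E)+1$ rounds. ∎

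*Proof of Theorem 11.* For $i=r,r-1,\dots,0$, partition $I$ into the classes $J$ of tuples that agree on $Z_i$. For each class, compute the size of a largest repair and the maximum diversity. For $i=r$ these are $|J|$ and $0$. For $i<r$, Lemma 4 shows that the first is the maximum weight of a matching in $B_J$, and the second is (2). All weights and penalties are at most $|I|$, so Lemma 12 and Theorem 13 evaluate (2) in polynomial time. At $i=0$ the only class is $I$. ∎

## 5 Conclusion

For four diversity problems, Table 1 shows how much is gained by passing from arbitrary frameworks to those of a fixed FD schema. Diversity of two given tuples, exactly or at least $k$, has the same tractable schemas as counting repairs. Maximum diversity has the same tractable schemas as finding a largest repair. The class for diversity at most $k$ lies strictly between the two.

Two further problems of [8] ask for distinct extensions at distance exactly $k$ or at most $k$, without prescribed arguments. The proof of Lemma 5 solves both for chain schemas, but we have not classified them for other schemas. We also leave open whether Theorem 13 extends to weights and penalties given in binary.

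## A Remaining Proofs

### A.1 Proof for Section 4.3

*Proof of Claim 9.* Orient the edges of $G$ arbitrarily. The monotone formula
$$\bigwedge_{v\in V(G)}(x_v)\ \wedge\bigwedge_{e=(u,v)}(\bar x_u\vee\bar y_e)\wedge(y_e\vee y'_e)\wedge(\bar y'_e\vee\bar x_v)$$
has formula graph $G'$. Indeed, the six occurrences written for $e$, read from left to right, are the inner vertices of a path from $(x_u)$ to $(x_v)$, and there are no other adjacencies.

For the rook graph, represent each vertex $u$ of $G$ by $(u,u,u)$. Assign distinct directions from $\{1,2,3\}$ to the three edges at $u$. For an edge $e=(u,v)$, let $i_1$ be its direction at $u$ and $i_7$ its direction at $v$. Complete $(i_1,i_2,i_3)$ and $(i_5,i_6,i_7)$ to permutations of $\{1,2,3\}$, and choose $i_4\notin\{i_3,i_5\}$.

Walk from $(u,u,u)$ in seven steps, where step $j$ overwrites coordinate $i_j$. Steps 1 to 3 write a symbol $\alpha_e$, step 4 writes a symbol $\beta_e$, and steps 5 to 7 write $v$. Both symbols are private to $e$. The walk ends at $(v,v,v)$.

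Consecutive steps change different coordinates, and no coordinate returns to an earlier value. Triples at least two steps apart therefore differ in at least two coordinates, so the walk is an induced path.

Now let $s$ be an inner triple of this path and $t$ a triple outside the path. They can agree only in coordinates that hold vertex names. If they agreed in two, then $s$ would be next to an end of its path, say $(u,u,u)$, and $t$ would hold $u$ in the same two coordinates. Then $t$ would be $(u,u,u)$ itself or would leave $(u,u,u)$ in the same direction as $s$. Both are excluded. ∎

### A.2 Proofs for Section 4.4

*Proof of Lemma 12.* Each edge $e$ of $B_J$ keeps its weight and receives the penalty $p_e=\max(0,w_e-\delta_e)$. If $\delta_e>w_e$, add a parallel edge $e^*$ of weight $\delta_e-w_e\in[1,w_e]$ and penalty $0$. This defines $G$. Setting $w_{e^*}=0$ when $e^*$ does not exist, we have
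$$w_e+w_{e^*}-p_e=\delta_e .\tag{5}$$

Given maximal matchings $M,M'$, let $H$ consist of $M\cup M'$ and all existing $e^*$ with $e\in M\cap M'$. This is a 2-matching. An edge of $B_J$ that is missing from $M$ or from $M'$ is adjacent to an edge of that matching, so it is not lonely. Penalties are thus paid only on $M\cap M'$. By (5),
$$\Phi_E(H)\ge w(M\triangle M')+\delta(M\cap M').$$

Conversely, let $H$ be $E$-optimal. If it contains $e^*$ but not $e$, replace $e^*$ by $e$. The weight does not fall. Loneliness can change only for $e$ and $e^*$, and both have penalty zero. So we may assume that every component of $H$ is a pair $\{e,e^*\}$, a single edge $e$ of $B_J$, or a path or even cycle of at least two edges of $B_J$.

For the first two kinds, put $e$ into both $M$ and $M'$. By (5), $\delta_e$ is at least the weight of the component minus its penalty. For the third kind, put the edges alternately into $M$ and $M'$. Finally, extend both sets to maximal matchings.

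Each edge from a component of the third kind is adjacent to an edge of the other matching, so it stays in $M\triangle M'$. The newly added edges contribute non-negative amounts to (2). Hence (2) is at least $\Phi_E(H)$. ∎

*Proof of Lemma 14.* (1) If $e=uv\in H(N)\setminus Q$, validity forces $e_u$ and $e_v$ to be matched to slots of $u$ and $v$, with total weight $w_e$. An edge $q\in H(N)\cap Q$ occupies the second slots of its ends, with weight $w_q$. The slots of a vertex outside $V(Q)$ can be covered in no other way. This proves the statements on degrees.

The weight of $N$ is $w(H(N))$ minus $p_q$ for each $q=uv\in Q$ with $u^1v^1\in N$. If $q$ is lonely for $H(N)$, then $u^1$ and $v^1$ must both be covered within the triangle $u^1v^1q^\circ$. This forces $u^1v^1\in N$. Every penalty charged by $\Phi_Q$ is thus also charged to $N$.

(2) For $e=uv\notin H\cup Q$, use the link $e_ue_v$. At each vertex $v$, match the nodes $e_v$ with $e\in H\setminus Q$ to slots of $v$, using $v^1$ first. For $q=uv\in H\cap Q$, each end has at most one other edge of $H$, so we can add $u^2v^2$.

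Finally, consider any $q=uv\in Q$. Since $Q$ is a matching, both first slots are still free exactly when $q$ is lonely. In that case add $u^1v^1$. If just one is free, match it to $q^\circ$.

The resulting matching is valid, represents $H$, and has weight $\Phi_Q(H)$. It covers a second slot only at vertices of positive degree. ∎
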